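# Monotone Near-Zero-Sum Games with Private Utilities: The Optimal Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum game, a player who knows its own utility knows the whole game, so an equilibrium can be found without communication. We ask how much communication is needed in the monotone $\delta$-near-zero-sum games of Luo, Stich and Chatterjee. If the players have strong concavity parameters $\mu$ and $\nu$, the answer is
$$\Theta\left(\frac{\log(1/\varepsilon)}{\log(1+\max\{\mu,\nu\}/\delta)}\right)$$
rounds for an $\varepsilon$-approximate Nash equilibrium, as $\varepsilon\to0$. The rate is set by the *better* conditioned player and does not depend on the smoothness of the utilities. Convergence stays linear when the other parameter is zero, and in that case our protocol is optimal including the leading constant. The lower bounds hold for all randomized protocols whose communication is subquadratic in the dimension.

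## 1 Introduction

The players of a game usually know their own utilities, but not those of their opponents. The communication they need to reach a Nash equilibrium is a basic measure of the difficulty of the game (Conitzer & Sandholm, 2004; Hart & Mansour, 2010). Two-player zero-sum games need none. General $N\times N$ games need $N^{2-o(1)}$ bits, even at constant accuracy (Göös & Rubinstein, 2018).

Luo et al. (2025) introduced an intermediate class, the *monotone $\delta$-near-zero-sum games*. Here the average of the two utilities is concave and $\delta$-smooth, and the remaining zero-sum part is $\mu$-strongly convex and $\nu$-strongly concave. Their algorithm, Iterative Coupling Linearization (ICL), reduces such a game to $O((1+\delta/\min\{\mu,\nu\})\log(1/\varepsilon))$ zero-sum subproblems.

Neither player can form these subproblems, because the zero-sum part depends on both utilities. Yet the definition of the class says that each player knows the opponent's utility up to a $\delta$-smooth function. This suggests a question that, to our knowledge, has not been studied: *how long must the players of a near-zero-sum game talk before they reach an equilibrium?*

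**Our contributions.**

- *A protocol.* In Anchored Maximin, the worse conditioned player repeatedly solves a zero-sum game built from its own utility, and the opponent answers with one gradient. The squared error contracts at rate $\delta/(\delta+\max\{\mu,\nu\})$ per round.
- *Main theoretical result.* The resulting number of rounds is asymptotically optimal within a factor of $8$ whenever $\max\{\mu,\nu\}>0$, and within $1+o(1)$ if also $\min\{\mu,\nu\}=0$. When both parameters vanish, we obtain nearly matching bounds for the potential of Luo et al. (2025).
- *Applications.* We determine the round complexity of regularized matrix games within a factor of $2$, up to the threshold of monotonicity.

| Regime | Best bound we can derive from earlier methods (Section 2.3) | This paper |
|---|---|---|
| $0<\mu\le\nu$ | $O\big((1+\delta/\sqrt{\mu\nu})\log\frac1\varepsilon\big)$ | $\Theta\big(\log\frac1\varepsilon\,/\log(1+\nu/\delta)\big)$ |
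| $0=\mu<\nu$ | $\tilde O(\delta D_X/\sqrt{\nu\varepsilon})$ | $(1+o(1))\log\frac1\varepsilon\,/\log(1+\nu/\delta)$ |
| $\mu=\nu=0$, potential at most $\varepsilon$ | $\tilde O(\delta D_XD_Y/\varepsilon)$ | $\Theta(\delta\min\{D_X,D_Y\}^2/\varepsilon)$ |

*Table 1: Rounds as $\varepsilon\to0$. The strategy sets have diameters $D_X$ and $D_Y$, and $\tilde O$ hides logarithmic factors.*

## 2 Definitions, previous results, and the new problem

### 2.1 Basic definitions

Player 1 chooses $x\in X$ to maximize $u_1(x,y)$, and Player 2 chooses $y\in Y$ to maximize $u_2(x,y)$. The sets $X,Y$ are compact convex subsets of Euclidean spaces of total dimension $d$. After passing to affine hulls, they have nonempty interiors. Their diameters satisfy $D_X^2+D_Y^2\le D^2$. The utilities are $L$-smooth, with gradients of norm at most $G$.

A profile $z=(x,y)$ is an *$\varepsilon$-approximate Nash equilibrium* if no unilateral deviation gains more than $\varepsilon$. It is *$\varepsilon$-accurate* if its squared distance to a Nash equilibrium is at most $\varepsilon$.

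**Notations.** Following Luo et al. (2025), the coupling part, the zero-sum part and the game operator are
$$g=-\tfrac12(u_1+u_2),\qquad h=\tfrac12(u_2-u_1),\qquad F=-(\nabla_xu_1,\nabla_yu_2)=\nabla g+(\nabla_xh,-\nabla_yh).$$
We also use their potential
$$\Delta(z)=\max_{\tilde z\in X\times Y}\big[g(z)-g(\tilde z)+h(x,\tilde y)-h(\tilde x,y)\big].$$
The choices $\tilde z=(\tilde x,y)$ and $\tilde z=(x,\tilde y)$ show that $z$ is a $\Delta(z)$-approximate equilibrium. Logarithms are natural unless marked otherwise.

### 2.2 Problem class

A game is *monotone $\delta$-near-zero-sum* if it satisfies the following assumptions, with $\mu,\nu\ge0$ and $\delta>0$.

**Assumption 1.** The function $h$ is $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$.

**Assumption 2.** The function $g$ is convex on $X\times Y$.

**Assumption 3.** The function $g$ is $\delta$-smooth.

Exchanging the players exchanges $\mu$ and $\nu$, so **we assume $\mu\le\nu$**. We write
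$$\theta=\frac{\delta}{\delta+\nu},\qquad \Lambda=\log\frac1\theta=\log\Big(1+\frac\nu\delta\Big).$$

An equilibrium $z^*$ exists (Rosen, 1965). Equilibria are characterized by $\langle F(z^*),z^*-\tilde z\rangle\le0$ for all $\tilde z\in X\times Y$. The assumptions give
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|x-x'\|^2+\nu\|y-y'\|^2.\tag{1}$$
In particular, $y^*$ is unique when $\nu>0$.

### 2.3 Previous results

The players can simulate any method that queries $F$, at one round per query. The resulting bounds grow with $L$. Decoupled methods use local work between rounds (Zindari et al., 2025; Luo et al., 2026). They are designed for agents who use their own partial gradients, and their costs depend on the strength of the interaction, which can be large even in a zero-sum game.

The closest bounds come from distributed optimization under similarity (Beznosikov et al., 2021; Kovalev et al., 2022).

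**Proposition 1 (Kovalev et al., 2022, Theorem 7).** *Let $F=F_1+F_2$ be $\lambda$-strongly monotone on $\mathbb R^d$, with $F_1$ monotone and Lipschitz and $F_2$ $\ell$-Lipschitz. Starting within distance $D$ of the zero of $F$, one can reach squared distance $\varepsilon$ with $O((1+\ell/\lambda)\log(D^2/\varepsilon))$ evaluations of $F_2$.*

In our setting, Player 1 knows the monotone operator $F_1=(-\nabla_xu_1,\nabla_yu_1+\delta y)$. The remainder $F_2=(0,2\nabla_yg-\delta y)$ is $\delta$-Lipschitz and costs one round to evaluate. Setting constraints aside, Proposition 1 applies with $\ell/\lambda=\delta/\mu$. Working in the norm $(\mu\|x\|^2+\nu\|y\|^2)^{1/2}$ improves this to $\delta/\sqrt{\mu\nu}$. Regularization gives the other entries in the middle column of Table 1.

### 2.4 The new problem

The strategy sets and all numerical parameters are public. Player $i$ knows the function $u_i$ and has unlimited computing power.

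A *round* consists of one message and one reply. The players alternate, and either may start. Messages are bit strings of prescribed lengths. Each is an arbitrary measurable function of the sender's utility, the earlier messages and shared randomness. At the end, a designated player outputs a profile $(\hat x,\hat y)$. Our lower bounds also hold if each player outputs only its own strategy.

> **Definition (Round complexity).** Fix $\delta,\mu,\nu,D$. Let $\mathrm{Rounds}(\varepsilon)$ be the least $k$ such that, for every fixed $L$ and $G$, there are $k$-round protocols for all $X,Y$ that use $o(d^2)$ bits and, on every game in the class, output an $\varepsilon$-approximate Nash equilibrium with probability at least $2/3$.

Some limit on bits is necessary, since otherwise a player could send its whole utility. This one allows vectors and excludes Hessians.

## 3 Algorithm and complexity analysis

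We assume $\nu>0$ in the theorems of Sections 3.2 and 3.3, and treat $\nu=0$ in Section 3.4. Proofs are in Appendix B.

### 3.1 Algorithm

Since $\nabla_yu_2=-\nabla_yu_1-2\nabla_yg$, the only part of $F$ that Player 1 lacks is $\nabla_yg$. We store this information in an *anchor*, a point of the space containing $Y$:
$$S(z)=y-\frac1\delta\nabla_yg(z)=y+\frac1{2\delta}\nabla_y(u_1+u_2)(z).$$

Given an anchor $a$, Player 1 plays against an imaginary adversary who is penalized for moving away from $a$:
$$\max_{x\in X}\ \min_{y\in Y}\ \varphi_a(x,y),\qquad \varphi_a(x,y)=u_1(x,y)+\delta\|y-a\|^2.$$
The function $\varphi_a$ is concave in $x$ and $(\delta+\nu)$-strongly convex in $y$, so it has a saddle point $z(a)$. There is no proximal term in $x$.

> **Algorithm 1: Anchored Maximin**
>
> Start from any $z_0\in X\times Y$. For $t=0,\dots,k-1$:
>
> 1. Player 1 sends $z_t$, and Player 2 replies with $\nabla_yu_2(z_t)$.
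> 2. Player 1 computes $a_t=S(z_t)$ and $z_{t+1}=z(a_t)$.
>
> Player 1 outputs $z_k$.

### 3.2 Convergence analysis

We begin with two standard consequences of convexity. Part (b) is a form of the Baillon–Haddad inequality.

**Proposition 2.** *For all $z,z'\in X\times Y$:*

*(a) $\ \frac\nu2\|y-y^*\|^2\le\Delta(z)\le\max_{\tilde z}\big[\langle F(z),z-\tilde z\rangle-\frac\nu2\|y-\tilde y\|^2\big]$.*

*(b) $\ \langle\nabla g(z)-\nabla g(z'),z-z'\rangle\ge\frac1\delta\|\nabla_yg(z)-\nabla_yg(z')\|^2$, and $S$ is $1$-Lipschitz.*

The anchors evolve by $a_{t+1}=T(a_t)$, where $T(a)=S(z(a))$. The main step is to show that this map contracts at a rate independent of $\mu$.

**Lemma 3 (Contraction lemma).** *Let $z,z'$ be saddle points of $\varphi_a,\varphi_{a'}$. Then*
$$\mu\|x-x'\|^2+(\delta+\nu)\|y-y'\|^2+\delta\|S(z)-S(z')\|^2\le2\delta\langle a-a',y-y'\rangle.\tag{2}$$
*Consequently $T$ does not depend on the choice of saddle point, and*
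$$\|T(a)-T(a')\|^2\le\theta\|a-a'\|^2.$$
*Moreover, $z^*$ is a saddle point for the anchor $a^*=S(z^*)$, so $T(a^*)=a^*$. All of this also holds for $\nu=0$.*

**Theorem 1 (Upper bound).** *After $k\ge1$ rounds of Algorithm 1,*
$$\|y_k-y^*\|^2\le4\theta^{k+1}D^2,\qquad \mu\|x_k-x^*\|^2\le\delta\theta^kD^2,\qquad \Delta(z_k)\le\frac{8\delta^2}{\nu}\theta^{k-1}D^2.$$

**Lemma 4 (Finite precision).** *For $\zeta>0$, one round of $O\big(d\log(2+\frac{D+G/\delta}{\zeta})\big)$ bits lets Player 1 compute $S(z)$ within $\zeta$. With $\zeta=\theta^{(k-1)/2}D/k$, the bounds of Theorem 1 hold up to a factor of $4$.*

**Remark 1 (Local work).** For $\mu>0$, a subproblem can be solved within distance $\zeta$ using $\tilde O(L/\sqrt{\mu(\delta+\nu)})$ gradients of $u_1$ (Kovalev & Gasnikov, 2022), taking $L\ge\max\{\delta,\nu\}$. This error is absorbed as in Lemma 4. The total is $\tilde O\big(\frac{L}{\sqrt{\mu\nu}}\sqrt{1+\delta/\nu}\big)$ gradients. For $\delta\le\nu$ this is the zero-sum rate up to logarithms, whereas the bound for ICL has an extra factor $\sqrt{1+\delta/\mu}$.

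### 3.3 Lower bounds

Fix $k\ge0$ and $m\ge16$, and put $K=k+1$. Let $O_1,\dots,O_{4K-1}\in SO(m)$. On vectors with $2K$ blocks in $\mathbb R^m$, indexed from $0$, define
$$(Uy)_i=O_{2i+1}y_i,\qquad (Vq)_0=0,\qquad (Vq)_i=O_{2i}q_{i-1}\quad(i\ge1).$$
Then $U$ is orthogonal and $\|V\|\le1$. Fix a unit vector $v_0$, and let $v_j=O_jv_{j-1}$.

A *chain family* with ratio $\rho\in(0,1]$ and norm $r$ is a family of games on fixed strategy sets, indexed by these matrices, with three properties:

- $u_1$ depends on the matrices only through $U$.
- $u_2$ depends on the matrices only through $V$.
- The equilibrium satisfies $y^*=\rho VUy^*+b$, where $b=(b_0v_0,0,\dots,0)$ and $b_0=r\big(\sum_{i<2K}\rho^{2i}\big)^{-1/2}$.

Thus $y_i^*=b_0\rho^iv_{2i}$ and $\|y^*\|=r$. Computing each new block requires a matrix from each player, which leads to a pointer-chasing bound.

**Lemma 5 (Chain lemma).** *For every chain family and every $k$-round protocol using at most $m^2/(1024K)$ bits, there is a game in the family on which $\|\hat y-y^*\|^2\ge\rho^{2K}r^2/4$ with probability at least $1/2$.*

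It remains to make $\rho$ as large as the assumptions allow. A game in which each player imitates a rotation of the other's strategy gives $\rho^2\ge\theta^8$.

To approach $\rho^2=\theta$, we give Player 1 two variables and tie them by a stiff penalty involving $U$. The penalty enters $g$ and $h$ equally, so it cancels from $u_2$. Stretching Player 1's coordinates makes it compatible with Assumption 3.

**Theorem 2 (Lower bound).** *In each case below there is a family of quadratic games satisfying Assumptions 1–3 on Euclidean balls, with diameter at most $D$, dimension $d\le6Km$, and $L,G$ independent of $m$. Every $k$-round protocol using at most $m^2/(1024K)$ bits has the stated error on some game of the family, with probability at least $1/2$.*

*(a) For all $0\le\mu\le\nu$, and with $L\le\delta+\nu$,*
$$\|\hat y-y^*\|^2\ge\tfrac1{32}\,\theta^{8(k+1)}D^2.$$

*(b) For $s\in(0,1]$ and $\mu\le s^3\delta/8$,*
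$$\|\hat y-y^*\|^2\ge\tfrac1{800}\,s^2e^{-7s(k+1)}\,\theta^{k+2}D^2.$$

The next lemma transfers these bounds to approximate equilibria. Its linear dependence on $\varepsilon$ preserves the leading constant.

**Lemma 6.** *Suppose that $g,h$ are quadratic, Assumptions 1 and 2 hold with $\nu>0$, $\nabla^2_{yy}g\preceq\delta I$, and $F(z^*)=0$. Then every $\varepsilon$-approximate equilibrium satisfies $\|y-y^*\|^2\le12(\delta+\nu)\varepsilon/\nu^2$.*

**Theorem 3 (Main theoretical result).** *Let $0\le\mu\le\nu$, $\nu>0$ and $\Lambda=\log(1+\nu/\delta)$. For every $\varepsilon>0$,*
$$\frac1{8\Lambda}\log\frac{\nu^2D^2}{384(\delta+\nu)\varepsilon}-1\ \le\ \mathrm{Rounds}(\varepsilon)\ \le\ \frac1\Lambda\max\Big\{0,\log\frac{32\delta^2D^2}{\nu\varepsilon}\Big\}+2.$$
*If $\mu=0$, then as $\varepsilon\to0$ with the other parameters fixed,*
$$\mathrm{Rounds}(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1+\nu/\delta)}+O(\log\log(1/\varepsilon)).$$
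*If $0<\mu\le\delta/8$, then $\mathrm{Rounds}(\varepsilon)\ge\log(1/\varepsilon)\big/\big(\Lambda+14(\mu/\delta)^{1/3}\big)-O(1)$.*

### 3.4 Non-strongly monotone near-zero-sum games

When $\mu=\nu=0$, we label the players so that $D_Y\le D_X$. The map $T$ is then nonexpansive, and we apply Halpern's iteration to it after a short warm-up.

**Corollary 7.** *Let $\mu=\nu=0$ and $D_Y\le D_X$. A profile with $\Delta\le\varepsilon$ can be found in*
$$\frac{16\,\delta D_Y^2}{\varepsilon}+\log_2\log_2\frac{2D}{D_Y}+2$$
*rounds, and finite-precision messages achieve $\Delta\le2\varepsilon$ in as many rounds. Conversely, protocols using $o(d^2)$ bits need at least $\delta D_Y^2/(700\varepsilon)-1$ rounds to achieve $\Delta\le\varepsilon$ with probability $2/3$.*

**Remark 2 (No acceleration).** Since $g$ is convex, one might expect a square-root dependence on $\delta$. Sliding methods achieve it for the number of evaluations of $\nabla g$ when $h$ is freely available (Lan & Ouyang, 2021). Theorem 3 and Corollary 7 rule it out for rounds with private utilities.

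**Technical novelty.** The upper bound measures progress on the anchor, not on the profile. A change in $x$ matters only through its effect on $\nabla_yg$, which convexity controls without help from $\mu$. The stiff-penalty games show that the resulting contraction factor is the best possible.

## 4 Application examples

**Example 1 (Regularized matrix games).** Let
$$u_1=\langle Ax,y\rangle+\mathcal R(x,y),\qquad u_2=\langle Bx,y\rangle-\mathcal R(x,y).$$
The smooth regularizer $\mathcal R$ is public, $\mu$-strongly concave in $x$ and $\nu$-strongly convex in $y$. Player 1 knows $A$ and Player 2 knows $B$. Assume $\|A+B\|/2\le\beta$ with $0<\beta<\sqrt{\mu\nu}$. Then, as $\varepsilon\to0$, the round complexity lies between
$$\frac{\log(1/\varepsilon)}{2\log(\mu\nu/\beta^2)}-O(1)\qquad\text{and}\qquad\frac{\log(1/\varepsilon)}{\log(\mu\nu/\beta^2)}+O(1),$$
however large $A$ and $B$ are allowed to be. The upper bound uses the convex reformulation of Luo et al. (2025), which the players can carry out locally. The proof is in Appendix B.4.

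**Example 2 (Convexity of the coupling is needed).** Replace Assumption 2 by its consequence (1), and let $\mu>0$. Then an $\varepsilon$-accurate equilibrium requires
$$\frac{\log(1/\varepsilon)}{4\log(1+\sqrt{\mu\nu}/\delta)}-O(1)$$
rounds, already in regularized matrix games (Appendix B.4). So the factor $\delta/\sqrt{\mu\nu}$ of Section 2.3 cannot be improved under monotonicity alone. The improvement to $\delta/\max\{\mu,\nu\}$ comes from the convex coupling in the definition of Luo et al. (2025).

## 5 Conclusions, limitations, and future work

With private utilities, the number of rounds needed to solve a monotone near-zero-sum game is governed by the ratio $\max\{\mu,\nu\}/\delta$. Three limitations remain.

(a) The leading constant is determined only for $\mu=0$ and in the limit $\mu\to0$, and the instances that determine it have large $L$. Otherwise a factor of at most $8$ remains.

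(b) For $\mu=\nu=0$, the matching lower bound concerns $\Delta$. For $\varepsilon$-approximate equilibria, the same games and Lemma 6 give only $\Omega(\sqrt{\delta D_Y^2/\varepsilon})$ rounds.

(c) The players are assumed to follow the protocol. We do not address incentives to misreport or secrecy of the utilities.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov. Distributed saddle-point problems under similarity. arXiv:2107.10706, 2021.
- V. Conitzer and T. Sandholm. Communication complexity as a lower bound for learning in games. *ICML*, 2004.
- A. Czumaj, A. Deligkas, M. Fasoulakis, J. Fearnley, M. Jurdziński and R. Savani. Distributed methods for computing approximate equilibria. *Algorithmica* 81, 2019.
- P. Goldberg and A. Pastink. On the communication complexity of approximate Nash equilibria. *Games Econ. Behav.* 85, 2014.
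- M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
- S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econ. Behav.* 69, 2010.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
- D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.
- F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.
- R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
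- R. Luo, S. U. Stich and K. Chatterjee. Monotone near-zero-sum games: A generalization of convex-concave minimax. arXiv:2512.02690, 2025.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29, 2020.
- A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova and S. U. Stich. Decoupled SGDA for games with intermittent strategy communication. *ICML*, 2025.

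## Appendix A: Related work

**Zero-sum games built from one player's payoff.** Goldberg & Pastink (2014) and Czumaj et al. (2019) use such games to find equilibria of bimatrix games with constant additive error and little communication. Algorithm 1 iterates this idea with a correction and reaches any accuracy.

**Similarity.** Solving a local problem corrected by a remote gradient is the idea behind the method of Shamir et al. (2014) and the methods of Section 2.3. ICL linearizes the coupling in a similar way. Those methods regularize all variables, whereas Algorithm 1 regularizes only the opponent's.

**Lower bounds.** Chains whose links alternate between machines appear in Arjevani & Shamir (2015) and Beznosikov et al. (2021), under structural restrictions on the algorithm. The latter prove an $\Omega((\delta/\mu)\log(1/\varepsilon))$ bound for averages of similar saddle functions with a common modulus $\mu$. Lemma 5 is a tool that adapts the pointer-chasing induction of Nisan & Wigderson (1993) and Yehudayoff (2020), using Wasserstein distance to measure closeness to uniform.

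## Appendix B: Proof details

### B.1 Proofs for the results in Section 3.2

**Proof of Proposition 2.** (a) The upper bound is the sum of
$$g(z)-g(\tilde z)\le\langle\nabla g(z),z-\tilde z\rangle,\qquad h(z)-h(\tilde x,y)\le\langle\nabla_xh(z),x-\tilde x\rangle,$$
$$h(x,\tilde y)-h(z)\le-\langle\nabla_yh(z),y-\tilde y\rangle-\tfrac\nu2\|y-\tilde y\|^2.$$
For the lower bound, take $\tilde z=z^*$ and linearize at $z^*$ in the same way. This gives $\Delta(z)\ge\langle F(z^*),z-z^*\rangle+\frac\nu2\|y-y^*\|^2$, and the inner product is nonnegative.

(b) By continuity we may take $z,z'$ in the interior. By mollifying near the segment between them, we may take $g\in C^2$. With $\xi=z-z'$, we have $\nabla g(z)-\nabla g(z')=Q\xi$, where the averaged Hessian satisfies $0\preceq Q\preceq\delta I$.

Let $w=(Q\xi)_y$. The Cauchy–Schwarz inequality for $Q$ gives
$$\|w\|^4=\langle(0,w),Q\xi\rangle^2\le\delta\|w\|^2\langle\xi,Q\xi\rangle.$$
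This proves the inequality, using only $Q\succeq0$ and $Q_{yy}\preceq\delta I$. Finally, $S(z)-S(z')=((I-Q/\delta)\xi)_y$ has norm at most $\|\xi\|$. ∎

**Proof of Lemma 3.** We have $-\nabla_x\varphi_a=F_x$ and $\nabla_y\varphi_a=F_y+2\delta(S-a)$. Hence $z$ is a saddle point of $\varphi_a$ if and only if
$$\langle F(z),z-\tilde z\rangle\le2\delta\langle a-S(z),y-\tilde y\rangle\quad\text{for all }\tilde z\in X\times Y.\tag{3}$$
In particular, $z^*$ is a saddle point of $\varphi_{a^*}$.

Put $\xi=z-z'$, $e=a-a'$ and $e^+=S(z)-S(z')$. Adding (3) for the pairs $(z,z')$ and $(z',z)$ gives
$$\langle F(z)-F(z'),\xi\rangle\le2\delta\langle e-e^+,\xi_y\rangle.$$
Since $\nabla_yg(z)-\nabla_yg(z')=\delta(\xi_y-e^+)$, Assumption 1 and Proposition 2(b) give
$$\langle F(z)-F(z'),\xi\rangle\ge\mu\|\xi_x\|^2+\nu\|\xi_y\|^2+\delta\|\xi_y-e^+\|^2.$$
The term $-2\delta\langle e^+,\xi_y\rangle$ occurs in both bounds. Cancelling it yields (2).

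Now $2\delta\langle e,\xi_y\rangle\le(\delta+\nu)\|\xi_y\|^2+\delta\theta\|e\|^2$, so
$$\mu\|\xi_x\|^2+\delta\|e^+\|^2\le\delta\theta\|e\|^2.\tag{4}$$
This proves the contraction. Taking $a=a'$ shows that $T$ is well defined. ∎

**Proof of Theorem 1.** Let $a$ be any anchor, $z=z(a)$ and $e=a-a^*$. Applying (2) and (4) with $z'=z^*$ gives
$$\|y-y^*\|\le2\theta\|e\|,\qquad\mu\|x-x^*\|^2\le\delta\theta\|e\|^2.\tag{5}$$
By Proposition 2(a) and (3),
$$\Delta(z)\le\max_{\tilde y\in Y}\Big[2\delta\|a-T(a)\|\,\|y-\tilde y\|-\tfrac\nu2\|y-\tilde y\|^2\Big].\tag{6}$$
Since $\|a-T(a)\|\le2\|e\|$, this gives $\Delta(z)\le8\delta^2\|e\|^2/\nu$.

The map $S$ is $1$-Lipschitz, so $\|a_0-a^*\|\le D$. By Lemma 3, $\|a_{k-1}-a^*\|^2\le\theta^{k-1}D^2$. Take $a=a_{k-1}$. ∎

**Proof of Lemma 4.** Fix a public $\zeta/2$-net of $X\times Y$ with at most $(1+4D/\zeta)^d$ points. Fix also a $\delta\zeta$-net of the ball of radius $G$ with at most $(1+2G/(\delta\zeta))^d$ points.

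Player 1 sends a net point $\bar z$ nearest to $z$. Player 2 returns a net point nearest to $\nabla_yu_2(\bar z)$. This determines $S(\bar z)$ within $\zeta/2$, and hence $S(z)$ within $\zeta$.

Since $T$ is nonexpansive, the anchor after $k$ rounds is within $k\zeta$ of its exact value. For the stated $\zeta$, it is therefore within $2\theta^{(k-1)/2}D$ of $a^*$. The bounds (5) and (6) hold for every anchor, which gives the claim. ∎

### B.2 Proofs for the results in Section 3.3

We use one external inequality. With the Hilbert–Schmidt metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (see Meckes, 2019, Chapter 5). The Bakry–Émery criterion and Otto & Villani (2000) then give, for every probability measure $P$ on $SO(m)$,
$$W_2^2(P,\mathrm{Haar})\le\frac8{m-2}\,\mathrm{KL}(P\,\|\,\mathrm{Haar}).\tag{7}$$
Here $W_2$ is the quadratic Wasserstein distance for the Frobenius norm, which is at most the geodesic distance. On the unit sphere we use $W_2$ for the Euclidean distance, and write $\sigma$ for the uniform measure. By Minkowski's inequality, every $1$-Lipschitz function $\psi$ and probability measure $\pi$ on the sphere satisfy
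$$\|\psi\|_{L^2(\pi)}\le\|\psi\|_{L^2(\sigma)}+W_2(\pi,\sigma).\tag{8}$$

**Proof of Lemma 5.** Draw the $O_j$ independently from Haar measure. Give the odd-indexed matrices to Player 1 and the even-indexed ones to Player 2. By averaging, it suffices to prove the bound for deterministic protocols on this random input.

*Step 1: conditional independence.* Number the messages $\Pi_1,\Pi_2,\dots$ so that $\Pi_t$ is sent by the player who does not hold $O_t$. For this, insert an empty first message if necessary, and pad with empty messages at the end. All messages after $\Pi_{2k+1}$ are empty. Let $\Pi$ be the full transcript, and put
$$\mathcal G_t=(O_1,\dots,O_{t-1},\Pi_1,\dots,\Pi_t).$$
Given $\mathcal G_t$, the inputs of the two players are independent. Indeed, they are independent given $O_1,\dots,O_{t-1}$, and the inputs producing a given transcript prefix form a product set.

*Step 2: each pointer is nearly uniform.* Let $\pi_t$ be the law of $v_t$ given $\mathcal G_t$, and let $\omega_t^2=\mathbb E\,W_2^2(\pi_t,\sigma)$. Since $\Pi_1$ is independent of $O_1$, we have $\omega_1=0$.

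Let $P_t$ be the law of $O_{t+1}$ given $\mathcal G_t$. Both $O_t$ and $\Pi_{t+1}$ are determined by $\mathcal G_t$ and the input of the holder of $O_t$. By Step 1, $P_t$ is therefore also the law of $O_{t+1}$ given $\mathcal G_{t+1}$.

Let $\psi(v)$ be the $W_2$ distance from $\sigma$ to the law of $Ov$, where $O\sim P_t$. The function $\psi$ is $1$-Lipschitz and is determined by $\mathcal G_t$. Since $\mathcal G_{t+1}$ determines $v_t$, we have $W_2(\pi_{t+1},\sigma)=\psi(v_t)$.

Couple $O\sim P_t$ optimally with a Haar matrix $\tilde O$. Then $\psi(v)^2\le\mathbb E\|(O-\tilde O)v\|^2$. Integrating over $v\sim\sigma$ and using (7) gives
$$\|\psi\|^2_{L^2(\sigma)}\le\frac1mW_2^2(P_t,\mathrm{Haar})\le\frac{16}{m^2}\mathrm{KL}(P_t\,\|\,\mathrm{Haar}).$$
Apply (8) with $\pi=\pi_t$, and take $L^2$ norms over $\mathcal G_t$. This gives
$$\omega_{t+1}\le\omega_t+\frac4m\sqrt{I(O_{t+1};\mathcal G_t)}.$$

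The matrices are independent, so $I(O_{t+1};\mathcal G_t)\le I(O_{t+1};\Pi\mid O_1,\dots,O_t)$. By the chain rule, these terms sum to at most the entropy of $\Pi$, which is at most $m^2/(1024K)$. There are fewer than $4K$ terms, so Cauchy–Schwarz gives $\omega_t\le1/4$ for all $t$.

*Step 3: late pointers cannot be predicted.* Let $j\ge2k+2$. Let $w$, with $\|w\|\le1$, be computed by one player from its input and $\Pi$. We claim that
$$\mathbb E\langle w,v_j\rangle^2\le1/4.\tag{9}$$

Suppose first that this player does not hold $O_j$. Then $w$ and $v_j$ are independent given $\mathcal G_j$. Applying (8) to $v\mapsto\langle w,v\rangle$ bounds the $L^2$ norm of $\langle w,v_j\rangle$ by $m^{-1/2}+\omega_j\le1/2$.

If the player holds $O_j$, write $\langle w,v_j\rangle=\langle O_j^\top w,v_{j-1}\rangle$ and use the same argument at index $j-1$. This is valid because $\mathcal G_{j-1}$ already contains the whole transcript.

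*Step 4: the error.* Let $w_i=\hat y_i/\|\hat y_i\|$, with $w_i=0$ if $\hat y_i=0$. Then
$$\|\hat y_i-y_i^*\|^2\ge\|y_i^*\|^2\big(1-\langle w_i,v_{2i}\rangle^2\big).$$
The norms $\|y_i^*\|$ are deterministic, and (9) applies for every $i\ge K$. By Markov's inequality, with probability at least $1/2$,
$$\|\hat y-y^*\|^2\ge\frac12\sum_{i=K}^{2K-1}\|y_i^*\|^2=\frac{r^2}2\cdot\frac{\rho^{2K}}{1+\rho^{2K}}\ge\frac{\rho^{2K}r^2}4.\qquad∎$$

**Proof of Theorem 2.** Recall that Player 1 minimizes $g+h$ and Player 2 minimizes $g-h$. In both constructions we solve $F(z^*)=0$ and choose origin-centered balls containing the solution, which is then an equilibrium. The coefficients and radii do not depend on $m$, so $L$ and $G$ can be chosen independently of $m$.

(a) Define
$$g=\tfrac\delta4\big(\|x\|^2+\|y\|^2-\langle x,Uy\rangle-\langle y,Vx\rangle\big),$$
$$h=\tfrac\mu2\|x\|^2-\tfrac\nu2\|y\|^2-\tfrac\delta4\big(\langle x,Uy\rangle-\langle y,Vx\rangle\big)+\big(\tfrac\delta2+\nu\big)\langle b,y\rangle.$$
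Assumption 1 is immediate. Since $\|U+V^\top\|\le2$, we have $0\preceq\nabla^2g\preceq\delta I$. The matrix $V$ cancels from $g+h$, and $U$ cancels from $g-h$. Both functions are $(\delta+\nu)$-smooth.

The equation $F=0$ reads
$$x=\frac\delta{\delta+2\mu}Uy,\qquad y=\frac\delta{\delta+2\nu}Vx+b.$$
So this is a chain family with
$$\rho=\frac{\delta^2}{(\delta+2\mu)(\delta+2\nu)}\ge(1+2\nu/\delta)^{-2}\ge\theta^4.$$
Since $\|x^*\|\le\|y^*\|=r$, both balls may have radius $r$. Take $r^2=D^2/8$ and apply Lemma 5.

(b) Write $x=\frac2s(p,q)$, where $p$ and $q$ have the same dimension as $y$. Put
$$\alpha=\frac\delta{1+s},\qquad M=\frac\alpha s,\qquad\mu'=\frac{4\mu}{s^2}\le s\alpha.$$
For a number $\gamma>0$ chosen below, define
$$g=\tfrac\alpha2\big(\|y\|^2+\|q\|^2\big)-\alpha\langle y,Vq\rangle+\tfrac M4\|q-Up\|^2,$$
$$h=\tfrac\mu2\|x\|^2-\tfrac\nu2\|y\|^2+\alpha\langle y,Vq\rangle-\gamma\langle y,p\rangle+\tfrac M4\|q-Up\|^2+2(\alpha+\nu)\langle b,y\rangle.$$
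Assumption 1 holds, $V$ cancels from $g+h$, and $U$ cancels from $g-h$. Assumptions 2 and 3 hold because the quadratic form $g$ satisfies
$$0\le2g(z)\le\alpha\big(\|y\|+\tfrac s2\|x\|\big)^2+\tfrac{Ms^2}4\|x\|^2\le\alpha\big(1+\tfrac{s^2}4+\tfrac s4\big)\|z\|^2\le\delta\|z\|^2.$$

*The equilibrium.* The stationarity conditions of Player 1 are
$$(\alpha+\mu')q+M(q-Up)=0,\qquad\mu'p+M(p-U^\top q)=\gamma y.$$
Their solution is $p=\gamma c_py$ and $q=\gamma c_qUy$. The positive numbers $c_p,c_q$ do not depend on $\gamma$ and are determined by
$$\frac{c_p}{c_q}=1+\frac{\alpha+\mu'}M,\qquad\mu'c_p+(\alpha+\mu')c_q=1.$$
Since $\mu'\le s\alpha$ and $s\le1$, it follows that
$$1\le\frac{c_p}{c_q}\le1+2s,\qquad\alpha c_q\le1,\qquad\frac1{1+2s}\le\alpha c_p\le3.\tag{10}$$

The stationarity condition of Player 2 is
$$(\alpha+\nu)y-2\alpha Vq+\gamma p=2(\alpha+\nu)b.$$
Choose $\gamma^2=(\alpha+\nu)/c_p$. The condition becomes $y=\rho VUy+b$ with $\rho=\alpha\gamma c_q/(\alpha+\nu)$, so
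$$\rho^2=\frac\alpha{\alpha+\nu}\cdot\alpha c_q\cdot\frac{c_q}{c_p}=\frac\alpha{\alpha+\nu}\cdot\alpha c_p\cdot\Big(\frac{c_q}{c_p}\Big)^2.$$
By (10), the first expression is at most $1$. Since $\alpha/(\alpha+\nu)\ge\theta/(1+s)$, the second gives
$$\rho^2\ge\frac\theta{(1+s)(1+2s)^3}\ge\theta e^{-7s}.$$

*The diameter.* Again by (10),
$$\|x^*\|^2=\frac{4\gamma^2(c_p^2+c_q^2)}{s^2}r^2\le\frac{8(\alpha+\nu)c_p}{s^2}r^2\le\frac{48\,r^2}{\theta s^2}.$$
Let $X$ have radius $7r/(s\sqrt\theta)$ and let $Y$ have radius $r$. Then $D_X^2+D_Y^2\le200r^2/(\theta s^2)$. Take $r^2=\theta s^2D^2/200$ and apply Lemma 5. ∎

**Proof of Lemma 6.** Let $\xi=z-z^*$ and $Q=\nabla^2g$, and write $\|\cdot\|_Q$ for the associated seminorm. Put
$$E_h=\langle\xi_x,\nabla^2_{xx}h\,\xi_x\rangle-\langle\xi_y,\nabla^2_{yy}h\,\xi_y\rangle\ge\nu\|\xi_y\|^2,\qquad E=\langle F(z),\xi\rangle=\|\xi\|_Q^2+E_h.$$
For $t\in[0,1]$, the deviations $x-t\xi_x$ and $y-t\xi_y$ are feasible. Their gains sum to $tE-t^2\Gamma/2$, where
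$$\Gamma=\|(\xi_x,0)\|_Q^2+\|(0,\xi_y)\|_Q^2+E_h\le2\|\xi\|_Q^2+3\delta\|\xi_y\|^2+E_h\le\kappa E,$$
with $\kappa=3(1+\delta/\nu)$. Taking $t=1/\kappa$ gives $2\varepsilon\ge E/(2\kappa)$. Hence $\nu\|\xi_y\|^2\le E\le4\kappa\varepsilon$. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1 and Lemma 4. For fixed parameters, the protocol uses $O(d)$ bits.

Now let $k=\mathrm{Rounds}(\varepsilon)$. For large $m$, a protocol using $o(d^2)$ bits meets the budget of Theorem 2. On the game given by that theorem, the success event has probability at least $2/3$ and the error event has probability at least $1/2$, so they intersect. By Lemma 6, each applicable bound in Theorem 2 is at most $12(\delta+\nu)\varepsilon/\nu^2$.

Part (a) gives the first lower bound. If $\mu=0$, part (b) with $s=1/(k+1)$ gives
$$k\Lambda+2\log(k+1)\ge\log(1/\varepsilon)-O(1).$$
Since $k=O(\log(1/\varepsilon))$, the second claim follows. For the last claim, take $s=2(\mu/\delta)^{1/3}$. ∎

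### B.3 Proof for the result in Section 3.4

Lieder (2021) proves the following. If $T$ is nonexpansive on a Hilbert space and has a fixed point $a^*$, then the iterates $\bar a_{j+1}=\frac1{j+2}\bar a_0+\frac{j+1}{j+2}T(\bar a_j)$ satisfy
$$\|\bar a_j-T(\bar a_j)\|\le\frac{2\|\bar a_0-a^*\|}{j+1}.$$

**Proof of Corollary 7.** By (2), the anchors of Algorithm 1 satisfy $\|a_{t+1}-a^*\|^2\le2D_Y\|a_t-a^*\|$. Therefore
$$\|a_t-a^*\|\le2D_Y\Big(\frac D{2D_Y}\Big)^{2^{-t}}.$$
For $t_0=\lceil\log_2\log_2(2D/D_Y)\rceil$, this is at most $4D_Y$. Computing $a_{t_0}$ takes $t_0+1$ rounds.

Start Halpern's iteration at $\bar a_0=a_{t_0}$, at one round per step. By (6), which also holds for $\nu=0$,
$$\Delta(z(\bar a_j))\le2\delta D_Y\|\bar a_j-T(\bar a_j)\|\le\frac{16\,\delta D_Y^2}{j+1}.$$
Take $j=\lfloor16\delta D_Y^2/\varepsilon\rfloor$.

With precision $\zeta$ and $k$ rounds in total, the last anchor moves by at most $k\zeta$, and its residual by at most $2k\zeta$. So $\zeta=\varepsilon/(4k\delta D_Y)$ gives $\Delta\le2\varepsilon$.

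For the lower bound, use the family of Theorem 2(a) with $r=D_Y/2$ and both moduli equal to $\delta/(8K)$. These games also satisfy Assumption 1 with zero moduli. Enlarging $X$ to diameter $D_X$ leaves the equilibrium unchanged. We have $\rho^{2K}=(1+\frac1{4K})^{-4K}\ge1/e$. By Lemma 5 and Proposition 2(a), with probability at least $1/2$,
$$\Delta(\hat z)\ge\frac\delta{16K}\cdot\frac{D_Y^2}{16e}\ge\frac{\delta D_Y^2}{700(k+1)}.\qquad∎$$

### B.4 Proofs for the results in Section 4

**Proof for Example 1.** Put $\delta'=\beta^2/\mu<\nu$. Player 1 subtracts $\delta'\|y\|^2$ from $u_1$, and Player 2 subtracts $\mu\|x\|^2$ from $u_2$. This changes no gain from a unilateral deviation. The new coupling
$$\tfrac\mu2\|x\|^2-\tfrac12\langle(A+B)x,y\rangle+\tfrac{\delta'}2\|y\|^2$$
is convex and is $\delta'$-smooth in $y$. The new zero-sum part has moduli $0$ and $\nu-\delta'$.

Lemma 3 and the bounds (5) and (6) use smoothness of $g$ only through the inequality in Proposition 2(b), which needs smoothness only in $y$. They therefore apply with $\delta'$ in place of $\delta$, and give $\theta=\delta'/\nu=\beta^2/(\mu\nu)$. The map $S(z)=(A+B)x/(2\delta')$ is now $(\mu/\beta)$-Lipschitz, which changes only the initial error and the required precision. This proves the upper bound.

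For the lower bound, take
$$A=\beta U^\top,\qquad B=\beta V,\qquad\mathcal R=-\tfrac\mu2\|x\|^2+\tfrac\nu2\|y-b\|^2,$$
on balls of radii $\beta r/\mu$ and $r$, with $r$ chosen to give diameter $D$. The equation $F=0$ reads $x=(\beta/\mu)Uy$ and $y=(\beta/\nu)Vx+b$. This is a chain family with $\rho=\beta^2/(\mu\nu)$. Apply Lemma 5, and then Lemma 6 to the reformulated game. ∎

**Proof for Example 2.** Use the last family with $\beta=\delta$ and regularizer moduli
$$\tilde\mu=\mu+\delta\sqrt{\mu/\nu},\qquad\tilde\nu=\nu+\delta\sqrt{\nu/\mu}.$$
Assumptions 1 and 3 hold. So does (1), because for $\xi=z-z'$,
$$\langle F(z)-F(z'),\xi\rangle\ge\tilde\mu\|\xi_x\|^2+\tilde\nu\|\xi_y\|^2-2\delta\|\xi_x\|\|\xi_y\|\ge\mu\|\xi_x\|^2+\nu\|\xi_y\|^2.$$
The ratio is $\rho=\delta^2/(\tilde\mu\tilde\nu)=(1+\sqrt{\mu\nu}/\delta)^{-2}$, and Lemma 5 gives the claim. ∎
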